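# Minimax Rates for Crowdsourcing with Subgroup Structure in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yuan, Wang and Qu model multicategory crowd labels by $k$-dimensional task and worker factors that cluster into subgroups. For $m$ tasks, $n$ workers and $N$ labels, they bound the squared Hellinger error by $(m+n)k/N$ times a logarithm, and the subgroups affect only that logarithm. We determine the minimax rate over their parameter space, up to constants depending only on the number of categories. With a fixed number of worker groups, the rate is
$$1\wedge\Big[\frac{m+n}{N}+\min\Big\{\frac{(m+n)k}{N},\ \sigma_A\sigma_B\sqrt{\frac{m+n}{N}}\Big\}\Big],$$
where $\sigma_A$ and $\sigma_B$ are the within-group dispersions of tasks and workers. Thus the logarithm is unnecessary, subgroups can save a further factor $k$, and the two dispersions act through their product. We also find the exact dependence on the number of worker groups and on the size of the factors. One two-stage estimator attains all these rates adaptively, and label probabilities may be arbitrarily close to zero or one.

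**Key words:** Bi-clustering; Hellinger distance; Low rank approximation; Minimax rate; Rho-estimation.

## 1 Introduction

Crowd labels are cheap, but their quality varies with both the worker and the task. Xu, Yuan, Wang and Qu [1] describe this variation by a multinomial logistic model in which every task and worker has a latent factor lying near one of a few centroids. Their main theorem bounds the Hellinger error of a penalized likelihood estimator. It does not say how much the subgroups are worth, since it has no matching lower bound and their tightness enters only through a logarithm.

Work on matrix completion gives several partial answers. For binary data with factors of bounded norm, Chen and Li [2] obtain the optimal squared error $(m+n)k/N$. Related results cover multinomial data [3] and remove logarithms for real-valued data [4]. The constants in [2, 3] deteriorate as probabilities approach zero. Baraud and Chen [5] need no such restriction for binary responses, but pay a logarithmic factor. Nuclear-norm and max-norm methods [6, 7] give $\sqrt{(m+n)/N}$ times a norm of the whole logit matrix, which tight subgroups do not make small. Optimal bi-clustering rates [8] concern block-constant matrices, and approximating the present model by such a matrix incurs a bias from each dispersion separately.

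In this paper, we prove matching upper and lower bounds for the model of [1]. The result improves on the above bounds in two respects.

First, it measures the value of subgroup structure exactly. The gain can be polynomial in the sample size, even relative to the best of the low-rank, max-norm and bi-clustering bounds.

Second, it has neither a logarithmic loss nor a constant depending on the size of the logits. This matters for crowdsourcing, where an expert may answer an easy task almost deterministically. The improvement requires a new estimator, because some estimators admitted by [1] do lose the logarithm.

The first stage of our method is a penalized rho-estimator of Baraud, Birgé and Sart [9, 10]. The second adapts the majority-of-three rule from noiseless classification [11], and its analysis follows the moment argument of Rawal and Zhivotovskiy [12]. To handle unbounded logits, we bound the local entropy of a polynomial family in the chordal metric. Packing a complex variety by means of Lelong's volume inequality is an idea used by Gromov [13]. Euclidean covering bounds for polynomial images appear in [14].

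Section 2 recalls the model and the earlier theorem. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplementary Materials below.

## 2 Background and Notations

Let $\mathcal X=[m]\times[n]$ and $C\ge2$. The labels $r_x\in\{0,\dots,C-1\}$, $x=(i,j)\in\mathcal X$, are independent with laws $P_x$. We observe them on a set $\Omega$, independent of the labels, which contains each cell independently with known probability $N/(mn)\in(0,1]$. For arrays $P,Q$ of distributions and $S\subset\mathcal X$, put
$$h^2(P_x,Q_x)=\sum_c\big(\sqrt{P_x(c)}-\sqrt{Q_x(c)}\big)^2,\qquad h_S^2(P,Q)=\sum_{x\in S}h^2(P_x,Q_x),\qquad \mathcal H^2=\frac{h^2_{\mathcal X}}{mn}.$$

In the model of [1], task $i$ has a factor $\mathbf a_i\in\mathbb R^k$ and belongs to a group $U_i\in\{0,\dots,C-1\}$. Worker $j$ has a factor $\mathbf b_j\in\mathbb R^k$ and belongs to a group $V_j\in[D]$. Groups may be empty. Worker group $J$ has orthogonal matrices $\mathbf O^{(J)}_c$ with $\mathbf O_0^{(J)}=\mathbf I$, and
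$$P^\gamma_{ij}(c)\propto\exp(\mathbf a_i'\mathbf b_{j,c}),\qquad \mathbf b_{j,c}=\mathbf O_c^{(V_j)}\mathbf b_j, \tag{1}$$
where $\gamma$ collects all parameters. Write $\boldsymbol\alpha_I,\boldsymbol\beta_J$ for the group means of the factors, and
$$\mathcal G_A=\sum_i\|\mathbf a_i-\boldsymbol\alpha_{U_i}\|^2,\qquad \mathcal G_B=\sum_j\|\mathbf b_j-\boldsymbol\beta_{V_j}\|^2.$$
Let $\|\gamma\|_\infty$ be the largest absolute coordinate of any $\mathbf a_i$ or $\mathbf b_{j,c}$.

Under the multi-centroid grouping penalty, the parameter space of [1] is
$$\mathcal S(\tau_1,\tau_2)=\{\gamma:\mathcal G_A+\mathcal G_B\le\tau_1,\ \|\gamma\|_\infty\le\tau_2\}.$$
With $N$ in place of $|\Omega|$, Theorem 1 of [1] gives the squared Hellinger rate
$$\frac{(m+n)k}{N}\log\Big\{\frac{\tau_1N}{\sqrt{mnk}\,(m+n)}\Big\}. \tag{2}$$

Throughout, $K$ denotes an absolute constant and $K_C$ a constant depending only on $C$. Their values may change from line to line.

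## 3 Methodology

### 3.1 Model Framework

With $\mathbf e_i=\mathbf a_i-\boldsymbol\alpha_{U_i}$, the logits in (1) split as
$$\mathbf a_i'\mathbf b_{j,c}=\boldsymbol\alpha_{U_i}'\mathbf b_{j,c}+\mathbf e_i'\mathbf O_c^{(V_j)}\boldsymbol\beta_{V_j}+\mathbf e_i'\mathbf O_c^{(V_j)}(\mathbf b_j-\boldsymbol\beta_{V_j}). \tag{3}$$
View each term as an $m\times Cn$ matrix. The first has rank at most $C$, and the second depends on a worker only through the worker's group. The third is a product of two within-group deviations. We choose working models that reflect this decomposition.

A *polynomial model* with $p\ge1$ parameters is a family of arrays
$$g_x(c)\propto\exp\theta_{xc}(\xi),\qquad \xi\in\mathbb R^p,$$
where each $\theta_{xc}$ is a polynomial of degree at most three. Consider countably many such models $\mathcal F_\nu$, with $p_\nu$ parameters and weights $\Gamma_\nu$ satisfying $\sum_\nu e^{-\Gamma_\nu}\le1$. The complexity of an array in their union is
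$$d(g)=\min\{p_\nu\log(2C)+\Gamma_\nu:\ g\in\mathcal F_\nu\}.$$

For model (1), we use the following collection.

- For $s\ge1$, the model $\mathcal F_s$ has logits $\mathbf u_i'\mathbf v_{j,c}$, with free vectors in $\mathbb R^s$. Here $p=s(m+Cn)$ and $\Gamma=s+1$.
- For $s,s'\ge1$, $D\ge2$ and $V\in[D]^n$, the model $\mathcal F_{s,s',D,V}$ adds the term $\tilde{\mathbf u}_i'\tilde{\mathbf v}_{V_j,c}$, with free vectors in $\mathbb R^{s'}$. Here $p=s(m+Cn)+s'(m+CD)$ and $\Gamma=s+s'+D+n\log D$.

### 3.2 Parameter Estimation

Define $\mu$ by $(1-\mu)^3=1-N/(mn)$, so that $N/3\le\mu mn\le N$. For every $x\in\Omega$, draw three independent Bernoulli($\mu$) variables conditioned on not all being zero. Put $x$ in $S_l$ if the $l$th equals one. Then $S_1,S_2,S_3$ are independent Bernoulli($\mu$) subsets of $\mathcal X$, independent of the labels.

**First stage.** For $f,g$ in the union of the models, set
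$$T_S(f,g)=\sum_{x\in S}\frac{\sqrt{g_x(r_x)}-\sqrt{f_x(r_x)}}{\sqrt{g_x(r_x)}+\sqrt{f_x(r_x)}},\qquad \Upsilon_S(f)=\sup_g\{T_S(f,g)-\kappa d(g)\}+\kappa d(f).$$
The absolute constant $\kappa$ is fixed in Section S4. By a fixed rule, choose $\hat f^S$ with $\Upsilon_S(\hat f^S)\le\inf\Upsilon_S+1$. Do this for $S=S_1,S_2,S_3$.

**Second stage.** At each cell $x$, find the two of $\hat f^{S_1}_x,\hat f^{S_2}_x,\hat f^{S_3}_x$ that are closest in $h$, and let $\hat P_x$ be either of them.

The procedure does not use $k$, the true $D$, or any bound on the factors or their dispersions.

## 4 Theory

To separate the roles of tasks and workers, define
$$\mathcal M(\sigma_A,\sigma_B,\tau)=\{\gamma:\ \mathcal G_A\le m\sigma_A^2,\ \mathcal G_B\le n\sigma_B^2,\ \|\gamma\|_\infty\le\tau\},\qquad L=\tau\sqrt k.$$

**Assumption 1.** $2\le D\le m$, $L\ge1$ and $0\le\sigma_A,\sigma_B\le L$.

The last condition loses nothing, because every factor has Euclidean norm at most $L$. Put $\varphi(u,s,\lambda)=\min\{us/N,\ \lambda\sqrt{u/N}\}$ and
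$$\epsilon^2=\frac{m+n}{N}+\varphi(m+n,\,k,\,\sigma_A\sigma_B)+\varphi(m,\,k\wedge D,\,\sigma_AL)+\varphi(n,\,k\wedge\log_2D,\,\sigma_AL). \tag{4}$$

**Theorem 1.** *Under Assumption 1, for every $\gamma\in\mathcal M(\sigma_A,\sigma_B,\tau)$ and $t\ge0$,*
$$\mathbb P\big\{\mathcal H^2(\hat P,P^\gamma)>K_C(\epsilon^2+t/N)\big\}\le e^{-t}.$$
*Conversely, every possibly randomized estimator $\tilde P$ satisfies*
$$\sup_{\gamma\in\mathcal M(\sigma_A,\sigma_B,\tau)}\mathbb E\,\mathcal H^2(\tilde P,P^\gamma)\ge K_C^{-1}(1\wedge\epsilon^2).$$
*Hence the minimax risk is of order $1\wedge\epsilon^2$.*

**Corollary 1.** *Let $2\le D\le m$ and $\tau_2\ge k^{-1/2}$. Evaluate (4) at*
$$\tau=\tau_2,\qquad\sigma_A^2=(\tau_1/m)\wedge k\tau_2^2,\qquad\sigma_B^2=(\tau_1/n)\wedge k\tau_2^2.$$
*The minimax risk over $\mathcal S(\tau_1,\tau_2)$ is of order $1\wedge\epsilon^2$. Moreover, there is an estimator $\hat\gamma\in\mathcal S(\tau_1,\tau_2)$ such that, throughout this space,*
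$$\mathbb P\{\mathcal H(P^{\hat\gamma},P^\gamma)>K_C\,\epsilon\}\le\exp(-N\epsilon^2).$$

**Remark 1.** We always have $\epsilon^2\le3(m+n)k/N$, so the logarithm in (2) disappears however large $\tau_1$ and $\tau_2$ are. For fixed $D$, the last two terms of (4) are $O((m+n)/N)$. Writing $\rho=(m+n)/N$, we obtain three regimes:
$$\epsilon^2\asymp\begin{cases}\rho,&\sigma_A\sigma_B\le\sqrt\rho,\\ \sigma_A\sigma_B\sqrt\rho,&\sqrt\rho\le\sigma_A\sigma_B\le k\sqrt\rho,\\ k\rho,&\sigma_A\sigma_B\ge k\sqrt\rho.\end{cases}$$
Corollary 1 of [1] takes $\tau_1\asymp(m_0+n_0)k$, where $m_0\ge m/C$ and $n_0\ge n/D$ are the largest group sizes. For fixed $C,D,\tau_2$, the minimax risk at that radius is of order $1\wedge k\rho$, the same as with no dispersion constraint. A gain in rate requires tighter groups.

**Remark 2.** The gain can be polynomial even for bounded logits. Fix $D$ and take $m=n$, $N=n^{3/2}$, $k\asymp n^{1/2}$, $L=1$ and $\sigma_A=\sigma_B=n^{-1/8}$. The low-rank rate $k\rho$ is of order one. The max-norm rate $\sqrt\rho$ and the block-approximation bound $\sigma_A^2+\sigma_B^2$ are both of order $n^{-1/4}$. Theorem 1 gives $n^{-1/2}$.

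**Remark 3.** Additional worker groups are costly only when tasks vary within their categories. If $\sigma_A=0$, then $\epsilon^2=(m+n)/N$ for all $k,D,\sigma_B,\tau$. If $\sigma_B=0$ and $\sigma_AL$ is large, then
$$\epsilon^2\asymp\frac{m(k\wedge D)+n(k\wedge\log_2 D)}{N}.$$

**Remark 4.** The theorem of [1] covers every approximate minimizer of the penalized negative log-likelihood with tolerance tending to zero. For that class of estimators, the logarithm cannot be removed uniformly in $\tau_1,\tau_2$.

Take $C=2$, $k=3$, $\mathbf O_1^{(J)}=-\mathbf I$, $m=n$, $N=n^{3/2}$ and $P_x(1)=n^{-3}$ for all $x$. Divide each row into runs of $\ell=\lfloor\sqrt n\log n/8\rfloor$ cells. For large $n$, a given run is unobserved with probability at least $n^{-1/4}$. So, with probability tending to one, all labels are zero and every row $i$ has an unobserved run. Let $u_i,v_i$ be its half-integer endpoints.

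The log-odds $-4n(j-u_i)(j-v_i)$ have rank at most three, and they arise from $\mathcal S(\tau_1,\tau_2)$ for polynomially large $\tau_1,\tau_2$. Their negative log-likelihood is at most $n^2e^{-n}$, and their penalty tends to zero under the tuning condition of [1]. Yet their squared Hellinger error is at least $\ell/n\asymp n^{-1/2}\log n$, while the minimax risk is of order $n^{-1/2}$.

The upper bound in Theorem 1 rests on an oracle inequality that does not assume model (1).

**Theorem 2.** *Build $\hat P$ from any weighted collection of polynomial models. For every array $P$, every $f$ in the union of the models and every $t\ge0$, with probability at least $1-e^{-t}$,*
$$\mathcal H^2(\hat P,P)\le K\Big\{\mathcal H^2(f,P)+\frac{d(f)+t}{N}\Big\}.$$

**Remark 5.** For growing $C$, one can apply Theorem 2 to the $D^n$ cubic models obtained from (1) by fixing $V$ and dropping orthogonality. The resulting risk is at most $K[\{(m+n)k+CDk^2\}\log(2C)+n\log D]/N$.

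## 5 Discussion

Theorem 1 identifies the cost of estimating the label distributions in model (1). Its main message is that tight groups on one side compensate for loose groups on the other, because the term of (3) that can have high rank involves both deviations.

Three questions remain. Our bounds match only up to constants depending on $C$. Our estimator, like the one analyzed in [1], is defined by approximate global optimization, and we do not claim a polynomial-time algorithm. Finally, we have not studied optimal recovery of the memberships, which requires separation conditions.

## Supplementary Materials

### S1 Conventions and chaining

For $d\ge1$, write $W\preceq d$ if $\mathbb P\{W>K(d+t)\}\le e^{-t}$ for all $t\ge0$. Up to the value of $K$, this is equivalent to $\mathbb Ee^{W/K}\le e^d$. The relation is therefore preserved by adding two such variables and, by Jensen's inequality, by taking conditional expectations.

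Let $\mathcal N(\cdot,\delta)$ denote the Euclidean covering number. Nets are taken inside the set being covered, which costs at most a factor of two in the radius. Let $\varepsilon$ be a vector of independent uniform signs. The first lemma bounds an offset Rademacher process in the sense of [15].

**Lemma 1.** *Let $d\ge1$, and consider a set of pairs $(v,\Phi)$ with $\|v\|^2\le K\Phi$. Suppose that*
$$\log\mathcal N(\{v:\Phi\le R^2\},\delta)\le Kd\log(eR/\delta)\qquad\text{for }0<\delta\le\sqrt d\le R.$$
*Then $\sup\{\langle\varepsilon,v\rangle-\eta\Phi\}\preceq d$ for any fixed numerical $\eta>0$.*

*Proof.* Apply Dudley's tail inequality [16, Theorem 8.1.6], bounding the entropy at radii above $\sqrt d$ by its value at $\sqrt d$. With probability at least $1-e^{-u}$,
$$\sup_{\Phi\le R^2}\langle\varepsilon,v\rangle\le KR\big\{\sqrt{d\log(eR^2/d)}+\sqrt u\big\}.$$
Use this simultaneously for $R_j^2=2^jd$ and $u=t+j+1$, $j\ge0$. The right side is at most
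$$\tfrac\eta4R_j^2+K\{d(j+1)+t\}\le\tfrac\eta2R_j^2+K(d+t).$$
For each pair, the least $j$ with $\Phi\le R_j^2$ satisfies $R_j^2\le d+2\Phi$. ∎

### S2 Two entropy bounds

The chordal metric on $\mathbb C$ is
$$\chi(z,z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}}.$$
On $\mathbb C^M$, put $\chi^2(z,z')=\sum_l\chi^2(z_l,z'_l)$.

**Lemma 2.** *Let $z:\mathbb R^p\to\mathbb R^M$ be polynomial of degree at most three, and let $y_l(\xi)=\chi(z_l(\xi),0)$. If $d\ge p$ and $0<\delta\le\sqrt d\le R$, then*
$$\log\mathcal N(\{y(\xi):\|y(\xi)\|\le R\},\delta)\le Kd\log(eR/\delta).$$

*Proof.* The Zariski closure $\mathcal Z$ of $z(\mathbb C^p)$ is irreducible of dimension $s\le p$. We may assume $s\ge1$. A generic affine subspace of codimension $s$ meets $\mathcal Z$ in $\deg\mathcal Z$ points, all in $z(\mathbb C^p)$. Its preimage is defined by $s$ equations of degree at most three, so it has at most $3^s$ irreducible components by Bézout's inequality. Thus $\deg\mathcal Z\le3^p$.

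For $I\subset[M]$ with $|I|=s$, let $\nu_I$ be the positive measure induced on the regular part of $\mathcal Z$ by $\bigwedge_{l\in I}\frac{\mathrm i}{2\pi}dz_l\wedge d\bar z_l$. By Wirtinger's formula, $\nu=\sum_I\nu_I$ is $\pi^{-s}$ times the $2s$-dimensional volume. We use two classical facts about any irreducible affine variety of dimension $s$ [17, Chapter 3]:

- (a) $\nu\{\|z\|\le u\}\le\deg(\mathcal Z)\,u^{2s}/s!$.
- (b) If the variety contains $0$, then $\nu\{\|z\|\le u\}\ge u^{2s}/s!$ (Lelong's inequality).

We compare large and small chordal balls under the measure
$$\tilde\nu=\sum_I\prod_{l\in I}(1+|z_l|^2)^{-2}\,\nu_I.$$

*Large balls.* Fact (a) gives $\int e^{-\|z\|^2}d\nu\le3^p$. Rescaling the coordinates preserves the degree. Hence, for all positive $w_1,\dots,w_M$,
$$\sum_I\int\prod_{l\in I}w_l\ \exp\Big(-\sum_{l=1}^Mw_l|z_l|^2\Big)d\nu_I\le3^p. \tag{5}$$
By Fatou's lemma, this also holds for nonnegative weights. Let the $w_l$ be independent, each standard exponential with probability $\lambda=s/(2R^2)\le1/2$ and zero otherwise. Then
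$$\mathbb E\,w_le^{-w_l|z_l|^2}=\frac{\lambda}{(1+|z_l|^2)^2},\qquad \mathbb E\,e^{-w_l|z_l|^2}=1-\lambda\chi^2(z_l,0)\ge e^{-2\lambda\chi^2(z_l,0)}.$$
Averaging (5) gives $\lambda^s\int e^{-2\lambda\chi^2(z,0)}d\tilde\nu\le3^p$. Therefore
$$\tilde\nu\{\chi(z,0)\le2R\}\le3^p(2e^4R^2/s)^s. \tag{6}$$

*Small balls.* Fix $z^0\in\mathcal Z$. The maps $z_l\mapsto(z_l-z_l^0)/(1+\bar z_l^0z_l)$ are rotations of the Riemann sphere. They preserve $\chi$ and the form $(1+|z_l|^2)^{-2}dz_l\wedge d\bar z_l$.

Apply them to the closure of $\mathcal Z$ in the product of spheres. The affine part of the image is an irreducible variety of dimension $s$ through $0$. Points with an infinite coordinate, before or after the rotation, lie in a proper subvariety and have measure zero.

On $\{\|z\|\le\delta/2\}$ we have $\chi(z,0)\le\delta/2$ and $\prod_{l\in I}(1+|z_l|^2)^{-2}\ge e^{-\delta^2/2}$. Fact (b), applied to the rotated variety, yields
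$$\tilde\nu\{\chi(z,z^0)\le\delta/2\}\ge e^{-\delta^2/2}(\delta/2)^{2s}/s!. \tag{7}$$

By (6) and (7), a subset of $\mathcal Z\cap\{\chi(z,0)\le R\}$ with pairwise chordal distances above $\delta$ has at most $3^pe^{d/2}(8e^4R^2/\delta^2)^p$ points. The map $z\mapsto(\chi(z_l,0))_l$ is 1-Lipschitz from $\chi$ to the Euclidean metric, which completes the proof. ∎

Say that a family of vectors has *index* $d$ if its $\delta$-covering number in $L^2(w)$ is at most $(e/\delta)^d$ for every probability vector $w$ and every $\delta\in(0,1]$. Selecting or repeating coordinates preserves the index. The coordinatewise product of two families of index $d$ with entries in $[-2,2]$ has index $Kd$.

We need the following standard fact.

**(VC)** If the $u_l$ are polynomials of degree at most three in $p$ variables and $\phi:\mathbb R\to[-1,1]$ is monotone, then $\{(\phi(u_l(\xi)))_l:\xi\in\mathbb R^p\}$ has index $Kp$.

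Indeed, Warren's bound on sign patterns [18] shows that the VC-subgraph dimension is at most $Kp$, and [19, Theorem 2.6.7] then gives the covering bound.

Let $\psi(u)=\tanh(u/4)$. For a fixed positive array $f$, put
$$\psi^g_x(c)=\psi\Big(\log\frac{g_x(c)}{f_x(c)}\Big)=\frac{\sqrt{g_x(c)}-\sqrt{f_x(c)}}{\sqrt{g_x(c)}+\sqrt{f_x(c)}}.$$

**Lemma 3.** *As $g$ ranges over a polynomial model with $p$ parameters, the families $(\psi_x^g(c))_{x,c}$ and $(h(P_x,g_x))_x$ have index $Kp\log(2C)$.*

*Proof.* Let $u_{xcc'}=\theta_{xc'}-\theta_{xc}+\log f_x(c)$ and $Z=\sum_{c'}e^{u_{xcc'}}$. Then $\psi_x^g(c)=(1-\sqrt Z)/(1+\sqrt Z)$. Its partial derivative in $u=u_{xcc'}$ has absolute value
$$\frac{e^u}{\sqrt Z(1+\sqrt Z)^2}\le\frac{e^{u/2}}{(1+e^{u/2})^2}=\psi'(u).$$
Changing one coordinate at a time gives
$$|\psi^g_x(c)-\psi^{\tilde g}_x(c)|\le\sum_{c'}|\psi(u_{xcc'})-\psi(\tilde u_{xcc'})|.$$
Applying (VC) at radius $\delta/C$, with uniform weights on $c'$, proves the first claim.

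For the second, take $f\equiv1$. Then $\psi^g\le0$ and $\sqrt g=(1+\psi^g)/(1-\psi^g)$, so
$$|h(P_x,g_x)-h(P_x,\tilde g_x)|^2\le4\sum_c|\psi_x^g(c)-\psi_x^{\tilde g}(c)|^2.$$
It now suffices to apply (VC) at radius $\delta/(2C^{3/2})$. ∎

### S3 The first stage

**Lemma 4.** *Fix $S\subset\mathcal X$, an array $f$ of positive distributions, and a polynomial model $\mathcal F$ with $p$ parameters. With $d=p\log(2C)$,*
$$\sup_{g\in\mathcal F}\big\{T_S(f,g)+\tfrac1{16}h_S^2(P,g)\big\}-2h_S^2(P,f)\preceq d.$$

*Proof.* **Step 1: moments.** We derive versions of two inequalities from [10]. At one cell, let $u=\sqrt{P_x}$, $\bar u=(\sqrt{f_x}+\sqrt{g_x})/2$, $h_f=h(P_x,f_x)$ and $h_g=h(P_x,g_x)$. Expand $u^2=\bar u^2+2\bar u(u-\bar u)+(u-\bar u)^2$, and use $\sum_c\bar u^2\psi^g_x=0$ and $|\psi_x^g|\le1$. Since $\|u-\bar u\|\le(h_f+h_g)/2$,
$$\mathbb E\psi_x^g(r_x)\le\tfrac12(h_f^2-h_g^2)+\|u-\bar u\|^2\le\tfrac54h_f^2-\tfrac18h_g^2. \tag{8}$$
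Similarly, $u^2\le2\bar u^2+2(u-\bar u)^2$ gives
$$\mathbb E\psi_x^g(r_x)^2\le\tfrac12h^2(f_x,g_x)+2\|u-\bar u\|^2=h_f^2+h_g^2. \tag{9}$$

**Step 2: symmetrization.** Let $r'$ be an independent copy of the labels. For $x\in S$, define
$$z_x=\log\frac{g_x(r_x)f_x(r'_x)}{f_x(r_x)g_x(r'_x)},\qquad y_x=\chi(z_x,0),\qquad v_x=\psi^g_x(r_x)-\psi^g_x(r'_x),$$
and put $\Phi=\|y\|^2$. The normalizing constant of $g_x$ cancels in $z_x$. Hence, given $(r,r')$, the vector $z$ is polynomial of degree at most three in the parameters of $g$.

The subtraction formula for $\tanh$ gives $v_x=\omega(y_x)\zeta_x$, where
$$\omega(y)=\psi\big(y/\sqrt{1-y^2}\big),\qquad \zeta_x=\operatorname{sign}(z_x)\{1-\psi_x^g(r_x)\psi_x^g(r_x')\}\in[-2,2].$$
The function $\omega$ vanishes at zero. It is $K$-Lipschitz on $[0,1)$ because $\psi'(z)(1+z^2)^{3/2}$ is bounded. Thus $\|v\|^2\le K\Phi$. By (VC) and Lemma 3, the family of vectors $\zeta$ has index $Kd$.

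To cover $\{v:\Phi\le R^2\}$ at radius $\delta\le\sqrt d\le R$, first cover the vectors $y$ at radius $\delta/K$ by Lemma 2. For each center $y^0$, cover the vectors $\zeta$ at radius $\delta/2$ in the seminorm with weights $\omega(y_x^0)^2$. These weights sum to at most $KR^2$. Both covers therefore have log-cardinality at most $Kd\log(eR/\delta)$.

Exchanging $r_x$ and $r_x'$ reverses the sign of $v_x$ and preserves $\Phi$, for all $g$ at once. We may thus insert random signs and apply Lemma 1 conditionally. With $\eta=1/4800$,
$$W_1=\sup_g\Big\{\sum_xv_x-\eta\Phi\Big\}\preceq d.$$

**Step 3: replacing $\Phi$ by its mean.** Define $\tilde z,\tilde y,\tilde\Phi$ from an independent copy of $(r,r')$. Then
$$\Phi-3\tilde\Phi=2\sum_x(y_x^2-\tilde y_x^2)-(\Phi+\tilde\Phi).$$
The vector $(y_x^2-\tilde y_x^2)_x$ is a Lipschitz function of $(y,\tilde y)$, and its squared norm is at most $\Phi+\tilde\Phi$. Symmetrize again, apply Lemma 2 to $(z,\tilde z)$, and use Lemma 1. Averaging over the copy gives
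$$W_2=\sup_g\{\Phi-3\mathbb E\Phi\}\preceq d.$$
Taking the conditional expectation of $W_1+\eta W_2$ given $r$, we obtain
$$\sup_g\{T_S(f,g)-\mathbb ET_S(f,g)-3\eta\,\mathbb E\Phi\}\preceq d.$$

Finally, $1\wedge|u|\le5|\psi(u)|$ implies $y_x\le5|\psi_x^g(r_x)|+5|\psi_x^g(r_x')|$. By (9),
$$3\eta\,\mathbb E\Phi\le\tfrac1{16}\{h_S^2(P,f)+h_S^2(P,g)\}.$$
Combining this with (8) proves the lemma. ∎

### S4 The second stage and proof of Theorem 2

The next lemma extends Proposition 2.2 of [12] to real-valued losses with nonzero training error.

**Lemma 5.** *Let $S\mapsto G(S)$ be a deterministic rule with values in a family $\mathcal B\subset[0,1]^{\mathcal X}$ of index $d\ge1$. Put $\Lambda(S)=\sum_{x\in S}G_x(S)$. For independent Bernoulli($\mu$) subsets $S,S'$, with probability at least $1-e^{-t}$,*
$$\mu\sum_xG_x(S)G_x(S')\le K\{\Lambda(S)+\Lambda(S')+d+t\}.$$

*Proof.* Assume first that $\Lambda(S)\le d$ for every $S$.

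**Step 1.** Fix $A\subset\mathcal X$ and put $d_A=d\log(e+\mu|A|/d)$. We show that
$$\mu\sum_{x\in A}G_x(S)\preceq d_A. \tag{10}$$
Let $s_x,s_x'$ be the indicators of $S,S'$. For $G\in\mathcal B$,
$$\sum_{x\in A}(s_x'-3s_x)G_x=2\sum_{x\in A}v_x-\Phi,\qquad v_x=(s'_x-s_x)G_x,\quad\Phi=\sum_{x\in A}(s_x+s'_x)G_x\ge\|v\|^2.$$
Given $S,S'$, the vectors $v$ share a support of size at most $M=\sum_{x\in A}(s_x+s'_x)$. They satisfy the entropy condition of Lemma 1 with $d'=d\log(e+M/d)$ in place of $d$. By symmetrization, the supremum $W$ of the displayed sum satisfies $\mathbb Ee^{W/K}\le\mathbb Ee^{d'}$.

Concavity gives $d'\le d_A+\lambda M$ with $\lambda=d/(ed+\mu|A|)\le1$. Also $\mathbb Ee^{\lambda M}\le e^{4\lambda\mu|A|}\le e^{4d}$. Thus $W\preceq d_A$. Averaging over $S'$ and using $\Lambda(S)\le d$ proves (10).

**Step 2.** Let $F=F(S)\in[0,1]$ have mean $\varrho>0$. Put
$$\bar G_x=\mathbb E[FG_x(S)]/\varrho,\qquad b=d+\log(1/\varrho).$$
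Jensen's inequality under the law tilted by $F/\varrho$, together with (10), gives
$$\mu\sum_{x\in A}\bar G_x\le K\{d_A+\log(1/\varrho)\}\le Kb\log(e+\mu|A|/b).$$
Take $A=\{x:\bar G_x>y\}$ for $y\in(0,1)$, and set $u=\mu|A|/b$. Then $yu\le K(1+u^{1/5})$, so $u\le Ky^{-5/4}$. Integrating over $y$,
$$\mu\sum_x\bar G_x^{3/2}\le Kb\int_0^1y^{-3/4}dy\le Kb.$$
For an integer $q\ge1$, we have $\log(1/\varrho)\le2q\varrho^{-1/(2q)}$. Hence, for $\alpha\in[3/2,2]$,
$$\mu\sum_x\big(\mathbb E[FG_x(S)]\big)^\alpha\le K(d+q)(\mathbb EF)^{\alpha-1/(2q)}. \tag{11}$$
This also holds when $\mathbb EF=0$.

**Step 3.** By independence,
$$\mathbb E\Big(\mu\sum_xG_x(S)G_x(S')\Big)^q=\mu^q\sum_{x_1,\dots,x_q}\Big(\mathbb E\prod_{l=1}^qG_{x_l}(S)\Big)^2.$$
Sum over $x_q,\dots,x_1$ in turn, using (11) with $F$ equal to the product of the remaining factors. The exponent decreases from $2$ to $3/2$, and the moment is at most $\{K(d+q)\}^q$. Markov's inequality with $q=\lfloor t\rfloor+1$ proves the lemma in this case.

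In general, apply this case to each rule $G(S)\mathbf 1\{\Lambda(S)\le d+l\}$, $l=0,1,\dots$, with index $d+l+1$ and deviation $t+l+1$. Take a union bound and choose $l=\lceil\Lambda(S)+\Lambda(S')\rceil$. ∎

**Proof of Theorem 2.** Fix $f$ and $S$. Apply Lemma 4 to each $\mathcal F_\nu$ with deviation $t+\Gamma_\nu$. For an absolute $K_0\ge1$, with probability at least $1-e^{-t}$, all $g$ in the union satisfy
$$T_S(f,g)\le2h_S^2(P,f)-\tfrac1{16}h_S^2(P,g)+K_0\{d(g)+t\}.$$
Set $\kappa=2K_0$. On this event, $\Upsilon_S(f)\le2h_S^2(P,f)+K_0t+\kappa d(f)$. By antisymmetry of $T_S$,
$$\Upsilon_S(\hat f^S)\ge\tfrac1{16}h_S^2(P,\hat f^S)+K_0d(\hat f^S)-2h_S^2(P,f)-K_0t-\kappa d(f).$$

For a Bernoulli($\mu$) set $S$, we also have $\mathbb E\exp\{h_S^2(P,f)/2\}\le\exp\{N\mathcal H^2(P,f)\}$. Since $\Upsilon_S(\hat f^S)\le\Upsilon_S(f)+1$, it follows that with probability at least $1-6e^{-t}$,
$$h_{S_l}^2(P,\hat f^{S_l})+d(\hat f^{S_l})\le B:=K\{N\mathcal H^2(P,f)+d(f)+t\},\qquad l=1,2,3. \tag{12}$$

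For $j\ge0$, let $\phi_j(u)=1\wedge(2^{j+1}u-1)_+$. For $u,u'\in[0,2)$,
$$(u\wedge u')^2\le4\sum_j4^{-j}\phi_j(u)\phi_j(u'),\qquad\sum_j4^{-j}\phi_j(u)\le6u^2. \tag{13}$$
Condition on all labels $(r_x)_{x\in\mathcal X}$. The sets $S_l$ remain independent, and
$$G^j_x(S)=\phi_j\big(h(P_x,\hat f^S_x)\big)\,\mathbf 1\{d(\hat f^S)\le B\}$$
is a deterministic rule. The set $\{g:d(g)\le B\}$ is a union of at most $e^B$ models, each with $p_\nu\log(2C)\le B$. By Lemma 3, the rule $G^j$ takes values in a family of index $KB(j+1)$.

Apply Lemma 5 to every $j$ and every pair of subsamples, with deviation $t+j+1$, and sum with weights $4^{-j}$. Write $u_x^l=h(P_x,\hat f_x^{S_l})$. By (12) and (13), with probability at least $1-9e^{-t}$,
$$\mu\sum_x\sum_{l<l'}(u_x^l\wedge u_x^{l'})^2\le KB.$$

Let $u_x$ be the median of $u_x^1,u_x^2,u_x^3$. Two of the fits lie within $u_x$ of $P_x$. The closest pair contains one of these two and has diameter at most $2u_x$. Therefore
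$$h^2(P_x,\hat P_x)\le9u_x^2\le9\sum_{l<l'}(u_x^l\wedge u_x^{l'})^2.$$
Use $\mu mn\ge N/3$ and replace $t$ by $t+\log9$ to finish. ∎

### S5 Proofs of Theorem 1 and Corollary 1

**Upper bound.** Let $\Theta_0,\Theta_1,\Theta_2$ be the three $m\times Cn$ matrices in (3). Their ranks are at most $C$, $k\wedge CD$ and $k$. Orthogonality and the nuclear-norm inequality $\|XY'\|_*\le\|X\|_F\|Y\|_F$ give
$$\|\Theta_1\|_*\le\sqrt{Cmn}\,\sigma_AL,\qquad\|\Theta_2\|_*\le\sqrt{Cmn}\,\sigma_A\sigma_B.$$
Projecting a matrix $\Theta$ onto its $s$ leading left singular vectors leaves squared Frobenius error at most $\|\Theta\|_*^2/s$. Equal columns remain equal. Truncate $\Theta_1$ and $\Theta_2$ in this way at ranks
$$s_1=\min\{k,\ CD,\ 1+\lfloor\sigma_A^2L^2/\epsilon^2\rfloor\},\qquad s_2=\min\{k,\ 1+\lfloor\sigma_A^2\sigma_B^2/\epsilon^2\rfloor\}.$$
Each squared error is at most $Cmn\epsilon^2$.

Let $f$ have logits equal to $\Theta_0$ plus the two truncations. The derivative of $\sqrt{g_x}$ in a logit direction $\Delta$ has squared norm $\operatorname{Var}_{g_x}(\Delta)/4\le\|\Delta\|^2/4$. Hence $\mathcal H^2(P^\gamma,f)\le C\epsilon^2$.

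The array $f$ belongs to both $\mathcal F_{C+s_1+s_2}$ and $\mathcal F_{C+s_2,s_1,D,V}$. Since $D\le m$,
$$d(f)\le K_C\{(m+n)s_2+ms_1+n(s_1\wedge\log_2D)\}.$$
If $\varphi(u,s,\lambda)\le\epsilon^2$, then $(u/N)\min\{s,\lambda^2/\epsilon^2\}\le\epsilon^2$, as one sees by checking each branch of $\varphi$. Applying this to the last three terms of (4) gives $d(f)\le K_CN\epsilon^2$. Theorem 2 now proves the upper bound.

**Lower bound.** Take $\mathbf O_1^{(J)}=-\mathbf I$ and $\mathbf O_c^{(J)}=\mathbf I$ for $c\ne1$. The law of $r_{ij}$ is then $Q_\theta$ with $\theta=\mathbf a_i'\mathbf b_j$. Here $Q_\theta(1)=\{1+(C-1)e^{2\theta}\}^{-1}$, and the other categories are equally likely. Differentiating $\sqrt{Q_\theta}$ gives
$$K_C^{-1}\delta^2\le h^2(Q_\delta,Q_{-\delta})\le\delta^2,\qquad0\le\delta\le1. \tag{14}$$
We use a repeated-block construction, as in [6], together with a Kashin-type embedding that keeps the coordinates small.

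**Lemma 6.** *Let $1\le\bar s\le k$ and $\lambda=\lambda_A\lambda_B$, where $\lambda_A,\lambda_B>0$ and $\lambda^2\ge1\wedge(m/N)$. There are an integer $1\le s\le\bar s$ and a family of factors such that:*

1. *$\|\mathbf a_i\|_\infty\le\lambda_A/\sqrt k$ and $\|\mathbf b_j\|_\infty\le\lambda_B/\sqrt k$;*
2. *the task factors take at most $2^s$ values, and the worker factors at most $s$ values;*
3. *the minimax risk over the family is at least $K_C^{-1}\{1\wedge\varphi(m,\bar s,\lambda)\}$.*

*Proof.* Put
$$\rho=m/N,\quad s^*=\min\{\bar s,\ 1/\rho,\ \lambda/\sqrt\rho\},\quad s=1\vee\lfloor s^*/16\rfloor,\quad\delta^2=(1\wedge\rho s)/25.$$
If $\rho\ge1$, then $s=1$. Otherwise $s^*\ge1$ and $s^*/32\le s\le s^*$. In both cases,
$$s\le n,\qquad\delta\le\frac{\lambda}{5\sqrt s},\qquad\delta^2\ge\frac{1\wedge\varphi(m,\bar s,\lambda)}{800}.$$

There is a $k\times s$ sign matrix $W$ with $\|Wv\|_1\ge k\|v\|/5$ for all $v$. This is clear for $s=1$. Otherwise $s\le k/16$, and we take $W$ at random. Khintchine's inequality gives $\mathbb E\|Wv\|_1\ge k/\sqrt2$ for unit $v$. Symmetrization and contraction give
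$$\mathbb E\sup_{\|v\|=1}\big(\mathbb E\|Wv\|_1-\|Wv\|_1\big)\le2\sqrt{ks}\le k/2.$$
Since $1/\sqrt2-1/2>1/5$, a suitable $W$ exists.

The convex set $W'[-1,1]^k$ has support function $\|Wv\|_1$, so it contains the Euclidean ball of radius $k/5$. Divide the workers into $s$ blocks with sizes between $n/(2s)$ and $2n/s$. Give block $l$ the factor $(\lambda_B/\sqrt k)W_{\cdot l}$. For each $\omega\in\{\pm1\}^s$, the ball inclusion provides a vector $\mathbf a(\omega)$ with $\|\mathbf a(\omega)\|_\infty\le\lambda_A/\sqrt k$ whose inner product with the factor of block $l$ is $\delta\omega_l$. Let each task choose its own $\omega$. This gives a hypercube of dimension $ms$ satisfying the first two claims.

Flipping one sign changes the law of the data by squared Hellinger distance at most
$$\frac{2n}{s}\cdot\frac N{mn}\,\delta^2\le\frac2{25},$$
and hence by total variation below $1/3$. The loss $\mathcal H^2$ is a sum over the $ms$ task–block pairs. By (14), the two alternatives for each pair are at squared distance at least $K_C^{-1}\delta^2/(2ms)$. Assouad's lemma bounds the risk below by $K_C^{-1}\delta^2$. ∎

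Since $\mathbf a_i'\mathbf b_j$ is symmetric in its factors, the lemma has a transposed version. In it, $n$ replaces $m$, tasks take at most $s$ values, and workers take at most $2^s$ values. We apply the lemma as follows.

| Version | $(\bar s,\lambda_A,\lambda_B)$ | Term obtained, truncated at 1 |
|---|---|---|
| both | $(1,L,L)$ | $m/N$ and $n/N$ |
| both | $(k,\sigma_A,\sigma_B)$ | $\varphi(m,k,\sigma_A\sigma_B)$ and $\varphi(n,k,\sigma_A\sigma_B)$ |
| original | $(k\wedge D,\sigma_A,L)$ | $\varphi(m,k\wedge D,\sigma_AL)$ |
| transposed | $(k\wedge\log_2D,\sigma_A,L)$ | $\varphi(n,k\wedge\log_2D,\sigma_AL)$ |

Every family lies in $\mathcal M(\sigma_A,\sigma_B,\tau)$. All coordinates are at most $\tau$ in absolute value. A side with amplitude $\sigma_A$ or $\sigma_B$ meets its dispersion constraint, because centering reduces a sum of squares. A side with amplitude $L$ has no more distinct factors than available groups, so it can be grouped with zero dispersion.

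The condition on $\lambda$ holds in the first row because $L\ge1$. If it fails in another row, the corresponding term is at most $m/N$ or $n/N$ and is covered by the first row. Finally, $\varphi(m+n,s,\lambda)\le\varphi(m,s,\lambda)+\varphi(n,s,\lambda)$ by concavity. The largest of the six bounds is therefore at least $K_C^{-1}(1\wedge\epsilon^2)$. This proves Theorem 1. ∎

**Proof of Corollary 1.** We have
$$\mathcal M(\sigma_A/\sqrt2,\sigma_B/\sqrt2,\tau_2)\subset\mathcal S(\tau_1,\tau_2)\subset\mathcal M(\sigma_A,\sigma_B,\tau_2),$$
and the values of (4) for the two outer classes differ by at most a factor of two. Let $\hat\gamma$ minimize $\mathcal H(P^{\gamma'},\hat P)$ over $\gamma'$ in the compact set $\mathcal S(\tau_1,\tau_2)$. Then $\mathcal H(P^{\hat\gamma},P^\gamma)\le2\mathcal H(\hat P,P^\gamma)$. Apply Theorem 1 with $t=N\epsilon^2$. ∎

## References

[1] Q. Xu, Y. Yuan, J. Wang and A. Qu. Crowdsourcing utilizing subgroup structure of latent factor modeling. arXiv:2302.02304, 2023.

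[2] Y. Chen and X. Li. Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 2022. arXiv:2010.02326.

[3] O. Klopp, J. Lafond, É. Moulines and J. Salmon. Adaptive multinomial matrix completion. *Electronic Journal of Statistics*, 2015.

[4] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

[5] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[6] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[7] T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *Journal of Machine Learning Research*, 2013.

[8] C. Gao, Y. Lu, Z. Ma and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 2016.

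[9] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[10] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 2018.

[11] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.

[12] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[13] M. Gromov. On the entropy of holomorphic maps. *L'Enseignement Mathématique*, 2003.

[14] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

[15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

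[17] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

[19] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
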